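\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}^{y}_{\theta_0}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\IG}{\mathcal{IG}}

\title{A Short Proof of Consistency for Survey-weighted\\ Full Conditionals in the One-way ANOVA Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Savitsky, Williams and Srivastava on the full conditional pseudo posterior distributions of the one-way analysis of variance (ANOVA) model under two-stage informative sampling with bounded cluster sizes. The theorem makes six assertions about the conditional means and variances of the intercept and the two variance components. We deduce all six from a single bound on posterior squared error. The argument treats the three parameters together, needs no limit theorem for estimated random effects, and does not use the condition that weighted residuals be balanced within clusters. It also keeps the random denominators and prior terms that the original proof approximates away.
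\end{abstract}

\section{Introduction}

A survey design is informative when the chance of selecting a unit is related to its response, so that a model fitted to the sample need not describe the population. The pseudo Bayesian remedy raises each likelihood contribution to the power of the unit's sampling weight. \citet{ST16} and \citet{WS20} establish consistency of the resulting pseudo posterior for single-level models.

When a survey selects schools and then students, both stages may be informative, and one wants to separate the variation between schools from the variation within them. For this purpose \citet{SW22} weight the density of the random effects as well as the likelihood. \citet{SWS}, hereafter SWS, study this construction for the one-way ANOVA model. Their main theorem says that the full conditional of each global parameter has the correct mean in the limit and a variance of the order of the reciprocal population size.

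Our proof rests on two observations. First, every one of these full conditionals is determined by a weighted total $T$ and a total weight $W$. Both are sums over independent clusters, which forces the full conditional to concentrate at $\E T/\E W$. Second, this ratio equals the true parameter exactly, because the weights have conditional mean one and a posterior draw of a random effect has the same joint law with the data as the true effect.

Section~\ref{sec:est} describes the estimator and the earlier arguments, and Section~\ref{sec:cons} states the results. Appendices~\ref{app:prop} and~\ref{app:thm} contain the whole proof. Appendix~\ref{app:scope}, which the proof does not use, shows where the statement cannot be strengthened.

\section{Pseudo Bayesian Mixed Effects Estimation}\label{sec:est}

The population has clusters $h=1,\dots,M$, with units $\ell=1,\dots,N_h$ and $N=\sum_hN_h$ units in all. Given the population values, cluster $h$ is selected with probability $\pi_h$. If it is selected, its unit $\ell$ is then selected with probability $\pi_{\ell|h}$. Write $\delta_h$ and $\delta_{\ell|h}$ for the indicators of these events, $w_h=1/\pi_h$ and $w_{\ell|h}=1/\pi_{\ell|h}$ for the weights, and
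\[
u_h=\delta_hw_h,\qquad u_{\ell h}=u_h\,\delta_{\ell|h}w_{\ell|h}.
\]
The augmented pseudo posterior for the sampled random effects $a_h$ and for $\theta=(\mu,\tau_a^{-1},\tau_\epsilon^{-1})$ is proportional to
\begin{equation}\label{eq:post}
\prod_{h=1}^M\Big[\NN(a_h\mid0,\tau_a^{-1})^{u_h}\prod_{\ell=1}^{N_h}\NN(y_{\ell h}\mid\mu+a_h,\tau_\epsilon^{-1})^{u_{\ell h}}\Big]\,
\IG(\tau_a^{-1}\mid\alpha_1,\beta_1)\,\IG(\tau_\epsilon^{-1}\mid\alpha_2,\beta_2).
\end{equation}
Here $\NN$ and $\IG$ are normal and inverse gamma densities, the $\alpha_i,\beta_i>0$ are fixed, and the prior on $\mu$ is flat.

SWS begin their analysis with a limit result for the weighted average $M^{-1}\sum_hu_ha_h$, for which they require balanced within-cluster residuals. They carry that limit over to second and fourth powers and then compute two moments for each parameter in turn. Along the way they drop the prior terms and appeal to Slutsky's theorem to replace the total weights by $M$ and $N$. We use none of these steps.

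A later revision of their paper \citep{WSS} works with ratios of weighted totals, as we do. It treats them in three separate lemmas by the law of large numbers, continuous mapping and Slutsky's theorem. Its theorem is a different one: it assumes $\min_hN_h\to\infty$ and asserts convergence in probability of the marginal pseudo posteriors. It therefore does not give the moment statements for bounded clusters proved here, and we make no claim about its regime.

Among frequentist methods, \citet{Pf98} and \citet{RS06} weight each stage separately, and \citet{Yi16} use pairwise inclusion probabilities to handle small clusters. \citet{Slud20a} examines the consistency of estimators that use only single-inclusion weights, including the maximizer of the integrated version of the weighted likelihood in Equation~\ref{eq:post}. \citet{Slud20b} shows that such weights can fail to identify the parameters.

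Our tools are classical. They are the unbiasedness of weighted totals \citep{HT52}, the ratio form of \citet{Ha71} with the usual separate treatment of a small denominator, and the exponential bound of \citet{Ch52}. The equality in law between a posterior draw and the truth is the identity behind the simulator checks of \citet{Ge04}. Our contribution is to show that these suffice, and each is derived where it is used.

\section{Consistency of the Full Conditionals}\label{sec:cons}

\subsection{Preliminaries}

The population is generated by
\[
y_{\ell h}=\mu_0+a_{h0}+\epsilon_{\ell h0},\qquad a_{h0}\sim\NN(0,\tau_{a0}^{-1}),\qquad\epsilon_{\ell h0}\sim\NN(0,\tau_{\epsilon0}^{-1}),
\]
with all effects and errors independent. Put $\theta_0=(\mu_0,\tau_{a0}^{-1},\tau_{\epsilon0}^{-1})$ and $y_h=(y_{\ell h})_\ell$. Unconditioned $\PP$ and $\E$ refer jointly to the population, the sample and any draws of the $a_h$. By the definition of the inclusion probabilities,
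\begin{equation}\label{eq:ht}
\E(u_h\mid\text{population})=\E(u_{\ell h}\mid\text{population})=1.
\end{equation}
Limits are taken as $M\to\infty$, constants do not depend on $M$ or $h$, and $\|X\|_p=(\E|X|^p)^{1/p}$.

\subsection{Model specifications}\label{sec:spec}

Let $\vartheta$ be any one of the three coordinates of $\theta$, and let $\vartheta_0$ be its true value. Define $W=\sum_hW_h$ and $T=\sum_hT_h$ from the corresponding row below. Collecting the factors of Equation~\ref{eq:post} that involve $\vartheta$ gives the last column.
\begin{equation}\label{eq:table}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
\vartheta&W_h&T_h&\text{full conditional}\\\hline
\mu&\sum_\ell u_{\ell h}&\sum_\ell u_{\ell h}(y_{\ell h}-a_h)&\NN\big(T/W,\ (\tau_\epsilon W)^{-1}\big)\\
\tau_a^{-1}&u_h&u_ha_h^2&\IG(W/2+\alpha_1,\ T/2+\beta_1)\\
\tau_\epsilon^{-1}&\sum_\ell u_{\ell h}&\sum_\ell u_{\ell h}(y_{\ell h}-\mu_0-a_h)^2&\IG(W/2+\alpha_2,\ T/2+\beta_2)
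\end{array}
\end{equation}
In the first row $\tau_\epsilon$ is any fixed positive number. The last row is evaluated at $\mu=\mu_0$, as in SWS. We write $\E(\vartheta\mid\cdot)$ and $\V(\vartheta\mid\cdot)$ for the mean and variance of the full conditional.

SWS evaluate these distributions at two choices of the random effects.
\begin{description}
\item[(a)] The true effects, $a_h=a_{h0}$. They use these for $\mu$ and $\tau_\epsilon^{-1}$.
\item[(b)] A draw from the population posterior $\G$. Given the population and the sample, the $a_h$ are independent, and $a_h$ follows the conditional law of $a_{h0}$ given $y_h$ under $\theta_0$. They use these for $\tau_a^{-1}$.
\end{description}
We allow either choice for every parameter.

Posterior moments need not exist for very small samples; for the empty sample the full conditional of $\mu$ is improper. They do exist when $W\ge5$, so we average them with
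\[
\Eb[X]=\E\big[X\,\mathbf 1\{W\ge5\}\big].
\]
The omitted event has exponentially small probability by Proposition~\ref{prop:conc}. For a design that always observes at least five clusters, $\Eb=\E$.

\subsection{Assumptions}

We keep the labels of SWS. As they do, we suppose that a selected cluster contributes at least one unit. Let $m=\sum_h\delta_h$ and $\hat N_h=\sum_\ell\delta_{\ell|h}w_{\ell|h}$.
\begin{description}
\item[(C4)(i)] Sampling is independent across clusters, and in each cluster it may depend on that cluster's population values. That is, the records $Z_h=(a_{h0},y_h,u_h,(u_{\ell h})_\ell)$ are independent.
\item[(C4)(ii)] The weighted mean residual in each cluster has expectation tending to zero, and $\hat N_h$ is constant or becomes so in the limit.
\item[(C5)] The sampling fraction $m/M$ has a positive constant limit, $N_h\le K_3$, and for nonrandom $m^{(0)},n_h^{(0)}>0$,
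\[
K_2^{-1}\le w_hm^{(0)}/M\le K_2,\qquad K_1^{-1}\le w_{\ell|h}n_h^{(0)}/N_h\le K_1.
\]
\end{description}
Our proof of the main theorem does not use (C4)(ii). From (C5) it uses only that, for some constant $\gamma$ and all large $M$,
\begin{equation}\label{eq:bdd}
0\le u_h,\,u_{\ell h}\le\gamma,\qquad 1\le N_h\le K_3.
\end{equation}
To verify the bound on the weights, note that $\E m=\sum_h\E\pi_h\le K_2m^{(0)}$ and $1\le\sum_\ell\pi_{\ell|h}\le K_1n_h^{(0)}$. Hence $w_h\le K_2^2M/\E m$ and $w_{\ell|h}\le K_1^2K_3$. Since $M\le N\le K_3M$, rates in $M$ and in $N$ are interchangeable.

\subsection{Weighted Sums over Clusters}

Each full conditional concentrates at a ratio of expected totals, whether or not the $a_h$ are good estimates of the true effects.

\begin{proposition}\label{prop:conc}
Assume (C5). Let $a_1,\dots,a_M$ be random variables with bounded eighth moments such that the pairs $(Z_h,a_h)$ are independent. For any row of Equation~\ref{eq:table}, put $t=\E T/\E W$. Then $\PP(W<5)=\OO(e^{-cM})$ for some $c>0$, and
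\[
\Eb\big[\E\{(\vartheta-t)^2\mid\cdot\}\big]=\OO(M^{-1}).
\]
\end{proposition}

The proof is in Appendix~\ref{app:prop}.

\subsection{Main Results for the Global Parameters}

It remains only to identify $t$. The six items below are those of the main theorem of SWS, in the same order.

\begin{theorem}\label{thm:main}
Assume (C4)(i) and (C5), and choose the random effects by (a) or (b). Then, for each of the three parameters,
\begin{equation}\label{eq:main}
\E T=\vartheta_0\,\E W\qquad\text{and}\qquad\Eb\big[\E\{(\vartheta-\vartheta_0)^2\mid\cdot\}\big]=\OO(M^{-1}).
\end{equation}
In particular,
\begin{enumerate}
\item $\Eb[\E(\mu\mid\cdot)]=\mu_0+\OO(N^{-1/2})$;
\item $\Eb[\V(\mu\mid\cdot)]=\OO(N^{-1})$;
\item $\Eb[\E(\tau_a^{-1}\mid\cdot)]=\tau_{a0}^{-1}+\OO(M^{-1/2})$;
\item $\Eb[\E(\tau_\epsilon^{-1}\mid\cdot)]=\tau_{\epsilon0}^{-1}+\OO(N^{-1/2})$;
\item $\Eb[\V(\tau_a^{-1}\mid\cdot)]=\OO(M^{-1})$; and
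\item $\Eb[\V(\tau_\epsilon^{-1}\mid\cdot)]=\OO(N^{-1})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:thm}. Markov's inequality turns Equation~\ref{eq:main} into the $L_1$ contraction that SWS draw from their theorem, at the same rate: for every $\eta>0$,
\[
\Eb\big[\PP(|\vartheta-\vartheta_0|>\eta\mid\cdot)\big]=\OO(N^{-1}\eta^{-2}).
\]
This step needs the mean squared error of the posterior mean, which Equation~\ref{eq:main} controls and the six items alone do not.

Three comments relate our statement to the original. First, SWS display items 1, 3 and 4 without remainders, after simplifying the posterior means to $T/N$, $T/M$ and $T/N$. Since $\E W$ equals $N$, $M$ and $N$, respectively, those exact equalities are the first half of Equation~\ref{eq:main}. For the unsimplified means the remainders cannot be removed (Appendix~\ref{app:exact}).

Second, Equation~\ref{eq:main} bounds the expected absolute error of the posterior mean. Items 3 and 5 therefore also hold when one averages only over $\G$ and the design, and measures the remaining error in $L_1$ over populations.

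Third, SWS reach choice (a) for the intercept by starting from random effects drawn from their full conditional under Equation~\ref{eq:post}, as in a Gibbs scan. Proposition~\ref{prop:conc} applies to those draws as well. Appendix~\ref{app:gibbs} shows that items 2, 5 and 6 still hold for them, as does the limit in item 1 under (C4)(ii). Items 3 and 4 can fail, so the use of $\G$ and of the true residuals in the original statement is essential.

\section{Discussion}

With independent clusters of bounded size and bounded weights, consistency of a full conditional reduces to the identity $\E T=\vartheta_0\E W$. Under the choices of random effects in the theorem, this identity holds for every within-cluster design, however unbalanced.

Like the original, Theorem~\ref{thm:main} concerns full conditionals evaluated at specified values of the other unknowns. It does not establish consistency of the marginal pseudo posterior of $\theta$. The example in Appendix~\ref{app:gibbs}, where one Gibbs update moves the variance components away from the truth, shows that the distinction matters for bounded clusters. It is in the spirit of the inconsistency results of \citet{Slud20a}.

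\begin{thebibliography}{99}

\bibitem[Chernoff(1952)]{Ch52}
Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507.

\bibitem[Geweke(2004)]{Ge04}
Geweke, J. (2004). Getting it right: joint distribution tests of posterior simulators. \emph{Journal of the American Statistical Association}, 99:799--804.

\bibitem[H\'ajek(1971)]{Ha71}
H\'ajek, J. (1971). Comment on a paper by D. Basu. In Godambe, V. P. and Sprott, D. A., editors, \emph{Foundations of Statistical Inference}, page 236. Holt, Rinehart and Winston.

\bibitem[Horvitz and Thompson(1952)]{HT52}
Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47:663--685.

\bibitem[Pfeffermann et~al.(1998)]{Pf98}
Pfeffermann, D., Skinner, C. J., Holmes, D. J., Goldstein, H., and Rasbash, J. (1998). Weighting for unequal selection probabilities in multilevel models. \emph{Journal of the Royal Statistical Society, Series B}, 60:23--40.

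\bibitem[Rabe-Hesketh and Skrondal(2006)]{RS06}
Rabe-Hesketh, S. and Skrondal, A. (2006). Multilevel modelling of complex survey data. \emph{Journal of the Royal Statistical Society, Series A}, 169:805--827.

\bibitem[Savitsky and Toth(2016)]{ST16}
Savitsky, T. D. and Toth, D. (2016). Bayesian estimation under informative sampling. \emph{Electronic Journal of Statistics}, 10:1677--1708.

\bibitem[Savitsky and Williams(2022)]{SW22}
Savitsky, T. D. and Williams, M. R. (2022). Pseudo Bayesian mixed models under informative sampling. \emph{Journal of Official Statistics}, 38:901--928.

\bibitem[Savitsky et~al.(2020)]{SWS}
Savitsky, T. D., Williams, M. R., and Srivastava, S. (2020). Pseudo Bayesian estimation of one-way ANOVA model in complex surveys. arXiv:2004.06191, the version with Assumptions (C4) and (C5). The main theorem is in Section 3.5.

\bibitem[Slud(2020a)]{Slud20a}
Slud, E. V. (2020a). Model-assisted estimation of mixed-effect model parameters in complex surveys. Research Report Series, Statistics \#2020-05, U.S. Census Bureau.

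\bibitem[Slud(2020b)]{Slud20b}
Slud, E. V. (2020b). Nonidentifiability of mixed-model parameters under informative sampling using only single-inclusion weights. In \emph{JSM Proceedings}. American Statistical Association.

\bibitem[Williams and Savitsky(2020)]{WS20}
Williams, M. R. and Savitsky, T. D. (2020). Bayesian estimation under informative sampling with unattenuated dependence. \emph{Bayesian Analysis}, 15:57--77.

\bibitem[Williams et~al.(n.d.)]{WSS}
Williams, M. R., Savitsky, T. D., and Srivastava, S. (n.d.). Pseudo-Bayesian estimation of one-way ANOVA model in complex surveys. arXiv:2004.06191, the revision with Assumptions (A1)--(A6), accessed January 2027.

\bibitem[Yi et~al.(2016)]{Yi16}
Yi, G. Y., Rao, J. N. K., and Li, H. (2016). A weighted composite likelihood approach for analysis of survey data under two-level models. \emph{Statistica Sinica}, 26:569--587.

\end{thebibliography}

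\appendix

\section{Proof of Proposition~\ref{prop:conc}}\label{app:prop}

Put $D_h=T_h-tW_h$ and $D=\sum_hD_h=T-tW$, so that $\E D=0$. Equation~\ref{eq:ht} gives $\E W_h\ge1$, and hence $|t|\le\max_h\E|T_h|$. The $y_{\ell h}$ and the $a_h$ have bounded eighth moments, so by Equation~\ref{eq:bdd} there is a constant $B$ with
\[
0\le W_h\le B,\qquad|t|\le B,\qquad\|D_h\|_4\le B.
\]

We first show that, on the event $W\ge5$,
\begin{equation}\label{eq:point}
\E\{(\vartheta-t)^2\mid\cdot\}\le C\Big(\frac1W+\frac{D^2}{W^2}\Big)
\end{equation}
for a constant $C$. For the normal distribution the left side equals $(\tau_\epsilon W)^{-1}+D^2/W^2$. For $\IG(W/2+\alpha,T/2+\beta)$, the mean $\nu$ and variance $v$ satisfy
\[
\nu-t=\frac{D+b}{W+2\alpha-2},\qquad v=\frac{2\nu^2}{W+2\alpha-4},
\]
where $b=2\beta-(2\alpha-2)t$ is bounded. Both denominators are at least $W/5\ge1$, and $\nu^2\le2t^2+2(\nu-t)^2$. Thus
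\[
v+(\nu-t)^2\le\frac{20t^2}{W}+5(\nu-t)^2\le\frac{20t^2}{W}+\frac{250(D^2+b^2)}{W^2},
\]
which gives Equation~\ref{eq:point}.

Next, $W$ is rarely small. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E e^{-W_h/B}\le1-1/(2B)\le e^{-1/(2B)}$. By Markov's inequality and independence,
\[
\PP(W<M/4)\le e^{M/(4B)}\prod_h\E e^{-W_h/B}\le e^{-M/(4B)}.
\]
For $M\ge20$ this also bounds $\PP(W<5)$.

Finally, $\E D^2=\sum_h\V(D_h)\le MB^2$ by independence, and $\|D\|_4\le MB$ by the triangle inequality. Split according to whether $W\ge M/4$, and apply the Cauchy--Schwarz inequality to the second part:
\begin{align*}
\Eb\Big[\frac1W+\frac{D^2}{W^2}\Big]
&\le\frac4M+\frac{16\,\E D^2}{M^2}+\E\big[(1+D^2)\mathbf 1\{W<M/4\}\big]\\
&\le\frac{4+16B^2}{M}+(1+M^2B^2)\,e^{-M/(8B)}=\OO(M^{-1}).
\end{align*}
Together with Equation~\ref{eq:point}, this proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:thm}

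Under either choice, $a_h$ has the same conditional law given $y_h$ as $a_{h0}$, so $(a_h,y_h)$ has the law of $(a_{h0},y_h)$. Moreover, $a_h$ is independent of the sample given the population. Equation~\ref{eq:ht} therefore gives
\[
\E[u_hf(a_h,y_h)]=\E[u_{\ell h}f(a_h,y_h)]=\E f(a_{h0},y_h)
\]
for every integrable $f$. For the three functions $y_{\ell h}-a_h$, $a_h^2$ and $(y_{\ell h}-\mu_0-a_h)^2$, the right side is $\mu_0$, $\tau_{a0}^{-1}$ and $\tau_{\epsilon0}^{-1}$, respectively. Summing yields $\E T=\vartheta_0\E W$. The pairs $(Z_h,a_h)$ are independent and $a_h\sim\NN(0,\tau_{a0}^{-1})$, so Proposition~\ref{prop:conc} applies with $t=\vartheta_0$. This proves Equation~\ref{eq:main}, that is,
\[
\Eb[\V(\vartheta\mid\cdot)]+\Eb\big[\{\E(\vartheta\mid\cdot)-\vartheta_0\}^2\big]=\OO(M^{-1}).
\]
The first term gives items 2, 5 and 6. The second gives items 1, 3 and 4, because
\[
\big|\Eb[\E(\vartheta\mid\cdot)]-\vartheta_0\big|\le\Big(\Eb\big[\{\E(\vartheta\mid\cdot)-\vartheta_0\}^2\big]\Big)^{1/2}+|\vartheta_0|\,\PP(W<5)=\OO(M^{-1/2}),
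\]
and $M$ and $N$ are of the same order.\qed

\section{Sensitivity to the Formulation of the Theorem}\label{app:scope}

\subsection{Exact equality of the means}\label{app:exact}

Use choice (a). In a census, the expected posterior mean of either variance is $(W\vartheta_0+2\beta)/(W+2\alpha-2)$, with $W=M$ or $W=N$. This differs from $\vartheta_0$ unless $\beta=(\alpha-1)\vartheta_0$.

For the intercept take $\mu_0=0$ and $N_h=1$, with $\pi_h=1/2$ if $\epsilon_{1h0}>0$ and $\pi_h=1$ otherwise. The clusters are identically distributed, and $W'=W-u_1\le2M-2$ is independent of the first cluster. Hence
\[
\E\Big[\frac TW\,\mathbf 1\{W>0\}\Big]=\frac M2\,\E|\epsilon_{110}|\;\E\Big[\frac1{2+W'}-\frac1{1+W'}\Big]\le-\frac{\E|\epsilon_{110}|}{8M}.
\]
By the Cauchy--Schwarz inequality, restricting to $W\ge5$ changes the left side by an exponentially small amount. Both designs satisfy (C4) and (C5), so none of the three remainders in Theorem~\ref{thm:main} vanishes in general.

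\subsection{Random effects from a Gibbs scan}\label{app:gibbs}

Fix $\mu=\mu_0$ and any $\tau_a,\tau_\epsilon>0$. Put $\kappa=\tau_a/\tau_\epsilon$ and $R_h=\sum_\ell\delta_{\ell|h}w_{\ell|h}(y_{\ell h}-\mu_0)$. Completing the square in Equation~\ref{eq:post} shows that the Gibbs draw for a selected cluster is
\[
a_h=\frac{R_h}{\hat N_h+\kappa}+\frac{\xi_h}{\{w_h\tau_\epsilon(\hat N_h+\kappa)\}^{1/2}},
\]
where the $\xi_h$ are fresh independent standard normal variables. Set $a_h=0$ for the other clusters. Since $|a_h|\le\max_\ell|y_{\ell h}-\mu_0|+\tau_a^{-1/2}|\xi_h|$, Proposition~\ref{prop:conc} applies under (C4)(i) and (C5). It gives items 2, 5 and 6, and also $\Eb[\E(\vartheta\mid\cdot)]=t+\OO(M^{-1/2})$.

For the intercept, let $g(x)=\kappa/(x+\kappa)$, which is $\kappa^{-1}$-Lipschitz on $[0,\infty)$, and let $c_h=\E(\hat N_h\mid\delta_h=1)$. Equation~\ref{eq:ht} gives $\E(u_hR_h)=0$, so
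\[
\E(T_h-\mu_0W_h)=\E[u_hR_h\,g(\hat N_h)]=\E\big[u_hR_h\{g(\hat N_h)-g(c_h)\}\big].
\]
The norms $\|u_hR_h\|_2$ are bounded, and the Cauchy--Schwarz inequality yields
\[
|t-\mu_0|\le\frac CM\sum_h\V(\hat N_h\mid\delta_h=1)^{1/2}.
\]
The right side is zero when the $\hat N_h$ are constant, and it tends to zero when their average variance does. These are the two cases of (C4)(ii), with the second understood in mean square. The limit in item 1 follows.

For the variances, take $\mu_0=0$, all precisions equal to $1$, $N_h=2$, $\pi_h=1/2$ and $\pi_{\ell|h}=1$, with clusters selected independently. This design satisfies (C4) and (C5). In a selected cluster $a_h=(y_{1h}+y_{2h})/3+\xi_h/\sqrt6$, where the two responses have variance $2$ and covariance $1$. Consequently
\[
\E(a_h^2\mid\delta_h=1)=\E\{(y_{\ell h}-a_h)^2\mid\delta_h=1\}=\frac23+\frac16=\frac56.
\]
Both inverse gamma full conditionals then concentrate at $t=5/6$, although both true variances equal $1$. Items 3 and 4 therefore do not extend to Gibbs draws.

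\end{document}
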